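# The Price of Non-stationarity in Constrained Markov Decision Processes Is Generically Quadratic

Claude

*Autonomous unpublished manuscript*

## Abstract

In *constrained Markov decision processes* (CMDPs) with changing rewards and costs, known guarantees pay *linearly* for non-stationarity. If episode $t$ is at distance $c_t$ from a stationary CMDP, they bound regret and violation by $\tilde{\mathcal O}(\sqrt T+\sum_t c_t)$. We show that a linear price is the exception. Specifically, we give a polynomial-time algorithm attaining $\tilde{\mathcal O}(\sqrt T+\sum_t c_t^2)$ regret and cumulative violation on *every* CMDP, for *almost every* strictly feasible choice of thresholds. It works with *bandit* feedback, unknown transitions and no information on the $c_t$. For random thresholds, it attains $\tilde{\mathcal O}(\sqrt T+\sum_t c_t^{3/2})$ with no gap-dependent constant. We prove that both exponents are optimal. The same algorithm keeps the *positive* violation at $\tilde{\mathcal O}(\sqrt T+\sum_t c_t)$, where a linear term is unavoidable. The regret bounds follow from one inequality: a perturbation costs its size times the uncertainty that it creates in the shadow prices.

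## 1 Introduction

A *constrained Markov decision process* (CMDP) (Altman, 1999) describes a learner who maximizes rewards while keeping some expected costs below given thresholds. A bidder with a daily budget is a typical example. Such environments are seldom stationary. They tend to fluctuate by a small amount, all the time, in a way that no fixed distribution describes.

We consider *online learning* over $T$ episodes. The learner competes with the best policy in hindsight among those that satisfy the constraints *on average*. When rewards and costs are stochastic, $\tilde{\mathcal O}(\sqrt T)$ regret and violation are attainable (Efroni et al., 2020). When they are adversarial, the two quantities cannot both be sublinear (Mannor et al., 2009).

Stradi et al. (2024) connected these regimes with an $\tilde{\mathcal O}(\sqrt T+C)$ bound, where the *corruption* $C$ is the total distance of the episodes from a stationary CMDP. Under this bound, a persistent fluctuation of size $\varepsilon$ may cost $\varepsilon T$. Since the impossibility result can be rescaled, one may expect this rate to be final. However, that result concerns a specially built instance. It leaves open *how much non-stationarity costs around a given CMDP*.

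### 1.1 Original contributions

We show that the answer depends on the *shadow prices*, that is, the optimal Lagrange multipliers. Let $c_t$ be the distance of episode $t$ from a stationary CMDP. Let $\omega(\varepsilon)$ be the diameter of the set of $\varepsilon$-optimal prices of that CMDP. Our algorithm, `MC-PS`, knows neither, and it attains regret
$$\tilde{\mathcal O}\Big(\sqrt T+\sum_t c_t\,\omega(c_t)\Big).$$

For almost every threshold vector, $\omega(\varepsilon)=\mathcal O(\varepsilon)$. For random thresholds, $\mathbb E\,\omega(\varepsilon)=\mathcal O(\sqrt\varepsilon)$, independently of the numbers of states and actions. The table lists the terms added to $\sqrt T$ when $c_t\le\varepsilon$ for all $t$.

| | Regret | Cumulative violation | Positive violation |
|---|---|---|---|
| Stradi et al. (2024) | $\varepsilon T$ | $\varepsilon T$ | $\varepsilon T$ |
| `MC-PS`, every threshold | $\varepsilon\,\omega(\varepsilon)T$ | $\varepsilon^2T$ | $\varepsilon T$ |
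| `MC-PS`, random thresholds | $\varepsilon^{3/2}T$ | $\varepsilon^2T$ | $\varepsilon T$ |
| `MC-PS`, almost every threshold | $\varepsilon^2T$ | $\varepsilon^2T$ | $\varepsilon T$ |

Thus, for almost every threshold, $\tilde{\mathcal O}(\sqrt T)$ regret survives a perturbation of size $T^{-1/4}$ in every episode. This is a corruption of order $T^{3/4}$, whereas previous bounds tolerate $\sqrt T$.

We also prove matching lower bounds. The quadratic term is necessary on every CMDP with a unique nonzero price, and the exponent $3/2$ is optimal for random thresholds. The positive violation cannot be improved without losing the gain in regret. With one binding constraint, we obtain a dichotomy: non-stationarity costs $\varepsilon^2T$ if the price is unique and $\varepsilon T$ otherwise.

### 1.2 Related works

The closest work is that of Stradi et al. (2024), whose model we adopt. Like their algorithm for unknown corruption, ours takes as input a lower bound on the Slater margin. Stradi et al. (2026) study bandits with arbitrary rewards, counting only the corruption $C_G$ of the costs. Their regret is $\tilde{\mathcal O}(\sqrt T+C_G)$ when costs are fully observed, and $\tilde{\mathcal O}(\sqrt T+C_G\sqrt T)$ under bandit feedback. A by-product of our analysis gives the former rate under bandit feedback, in CMDPs.

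The guarantees of Balseiro et al. (2023) for resource allocation and of Liu et al. (2022) for bandits with knapsacks are also linear in the total deviation from stationarity. These works use dynamic baselines, so their lower bounds do not apply to ours.

Mannor et al. (2009) show that, under full feedback, the convex envelope of the hindsight optimum is asymptotically attainable. If the adversary is *known* to stay in a small ball on which the optimum is smooth, a quadratic asymptotic loss can be deduced from their result. Opportunistic approachability adapts to unknown restrictions on the adversary, but its general rates are slower than $\sqrt T$ (Bernstein et al., 2014; Marinov et al., 2026). In stochastic online linear programming, stable prices are known to make *sampling noise* a second-order effect (Li and Ye, 2022). We prove an analogue for adversarial perturbations under bandit feedback.

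Our algorithm builds on several known tools. It uses the confidence sets and loss estimators of Jin et al. (2020) and Neu (2015), and the *specialists* of Freund et al. (1997). Its prices solve an expected variational inequality (Zhang et al., 2025), in the spirit of Foster and Hart (2021). Bernasconi et al. (2024) use a stronger primal regret guarantee to keep multipliers bounded, while we use one to keep them near the optimum. Our repayment rule resembles the exponential potentials of Sinha and Vaze (2024).

## 2 Preliminaries

### 2.1 Constrained Markov decision processes

The finite state space $X$ is split into layers $X_0,\dots,X_L$, the first and last being singletons. The finite action set is $A$. A fixed, unknown transition function $P$ leads from each layer to the next. There are $m$ constraints, with thresholds $\alpha\in[0,L]^m$.

At each episode $t\in[T]$, where $T\ge2$, the learner selects a Markov policy $\pi_t$. An adversary, who knows the past, selects the distribution of a reward vector $\tilde r_t\in[0,1]^{X\times A}$ and a cost matrix $\tilde G_t\in[0,1]^{(X\times A)\times m}$. These are drawn independently of the trajectory, and their means are denoted by $r_t$ and $G_t$. The learner sees the trajectory and the entries of $\tilde r_t,\tilde G_t$ along it. We write $\mathbb I_t(x,a)$ for the indicator of a visit to $(x,a)$, and $N_t(x,a)$ for the number of visits before episode $t$.

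A *reference* is any pair $(r^\circ,G^\circ)$ with entries in $[0,1]$. Its *corruption profile* is
$$c_t^G:=\|G_t-G^\circ\|_\infty,\qquad c_t:=\max\{\|r_t-r^\circ\|_\infty,\ c_t^G\},$$
where $\|\cdot\|_\infty$ is the largest absolute entry. For the reference used by Stradi et al. (2024), $\sum_tc^G_t\le C_G$ and $\sum_tc_t\le2C$.

### 2.2 Occupancy measures

The occupancy measure $q^{P,\pi}(x,a,x')$ is the probability that a trajectory contains the triple $(x,a,x')$. Its marginal $q^{P,\pi}(x,a)$ has total mass $L$ and is used in inner products with rewards and costs. Every occupancy measure $q$ determines a policy $\pi^q$ and a transition function $P^q$ that generate it (Rosenberg and Mansour, 2019).

We denote by $\Delta(P)$ the polytope of occupancy measures under $P$. For a confidence set $\mathcal P$, we let $\Delta(\mathcal P)$ be the union of these polytopes over $\mathcal P$. We write $q_t:=q^{P,\pi_t}$.

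### 2.3 Performance metrics

Let $\mathrm{OPT}_{r,G,\alpha}:=\max\{r^\top q: q\in\Delta(P),\ G^\top q\le\alpha\}$, with value $-\infty$ if the program is infeasible. For $n\le T$, let $\bar r_n,\bar G_n$ be the averages of the means over the first $n$ episodes. The *regret* is
$$R_n:=n\,\mathrm{OPT}_{\bar r_n,\bar G_n,\alpha}-\sum_{t\le n}r_t^\top q_t .$$
The *cumulative* and *positive* violations are, respectively,
$$U_n:=\max_{i\in[m]}\Big[\sum_{t\le n}(G_t^\top q_t-\alpha)\Big]_i^+,\qquad V_n:=\max_{i\in[m]}\sum_{t\le n}\big[G_t^\top q_t-\alpha\big]_i^+ .$$

The learner is given a number $\rho>0$. Our bounds hold for all references that meet the following condition.

**Condition 1 (Slater).** Some $q^\diamond\in\Delta(P)$ satisfies $G^{\circ\top}q^\diamond\le\alpha-\rho\mathbf 1$.

This implies $\rho\le L$. If the margin is assumed for $\bar G_T$, as in Stradi et al. (2024), one can take $G^\circ=\bar G_T$, which at most doubles $\sum_tc_t^G$.

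In formal statements, $\tilde{\mathcal O}$ hides only absolute constants and powers of $\iota:=\ln(m|X||A|T/\delta)$. We abbreviate
$$B:=L|X|\sqrt{|A|T}+L|X|^3|A| .$$

### 2.4 Shadow prices

Write $\mathrm{OPT}^\circ(\alpha'):=\mathrm{OPT}_{r^\circ,G^\circ,\alpha'}$ for $\alpha'\in\mathbb R^m$, and $\mathrm{OPT}^\circ:=\mathrm{OPT}^\circ(\alpha)$. For a *price* $\mu\in\mathbb R^m_{\ge0}$, define
$$\mathcal L(q,\mu):=r^{\circ\top}q-\mu^\top(G^{\circ\top}q-\alpha),\qquad \mathrm{gap}(\mu):=\max_{q\in\Delta(P)}\mathcal L(q,\mu)-\mathrm{OPT}^\circ .$$
The Lagrangian $\mathcal L_t$ is defined in the same way from $(r_t,G_t)$.

The function $\mathrm{gap}$ is convex and nonnegative. By linear programming duality, it vanishes at some *optimal price* $\lambda^\circ$. Condition 1 gives $\mathrm{gap}(\mu)\ge\rho\|\mu\|_1-L$, so $\|\lambda^\circ\|_1\le L/\rho$.

**Definition 1 (Price uncertainty).** For $\varepsilon\ge0$, $\omega(\varepsilon)$ is the $\ell_\infty$-diameter of $\{\mu\ge0:\mathrm{gap}(\mu)\le\varepsilon\}$.

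In particular, $\omega(\varepsilon)\le(L+\varepsilon)/\rho$.

## 3 Learning with second-order regret: Let the policy see the price

In a primal-dual method, corruption enters the regret through the product of the price with an error term. We arrange for the errors to sum to almost zero. A *constant* price would then make them harmless, so only the fluctuations of the price matter. Standard regret guarantees control just the time average of the prices. To control the fluctuations, we let the policy react to the price, and we require low regret on the episodes in which the price is unusual.

### 3.1 `MC-PS`: market-clearing policy search

Set $\Lambda:=4L/\rho$ and $M:=1+\sqrt m\Lambda$. Prices range over $\mathcal D:=\{\mu\ge0:\|\mu\|_2\le\Lambda\}$. Let $\mathcal P_t$ be the confidence set of Jin et al. (2020), recalled in Appendix E. Let $\widehat G_t$ contain the empirical mean costs before episode $t$, with zeros at unvisited pairs. The algorithm has three components.

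**Specialists.** At episode $t$, the algorithm computes a distribution $\nu_t$ over prices. Let $\bar\mu_1:=0$, and let $\bar\mu_t$ be the average of the means of $\nu_1,\dots,\nu_{t-1}$. For each scale $s\in\mathcal S:=\{2^{-j}\Lambda: 1\le j\le\lceil\log_2T\rceil\}$, define
$$\psi(v):=\min\{1,[v-1]^+\},\qquad \psi_{t,s}(\mu):=\psi\Big(\frac{\|\mu-\bar\mu_t\|_2}{s}\Big),\qquad \chi(\mu):=\psi\Big(\frac{2\|\mu\|_2}{\Lambda}\Big).$$
Each specialist $k\in\mathcal K$ has an *activity* $w_{t,k}(\mu)\in[0,1]$:

- one specialist has activity $1$;
- one specialist has activity $\chi(\mu)$;
- there is a specialist for each $(s,i,\varsigma)\in\mathcal S\times[m]\times\{\pm1\}$. Its activity is $\psi_{t,s}(\mu)$ if the first coordinate of $\mu-\bar\mu_t$ of largest absolute value is $i$ and has sign $\varsigma$. Otherwise, its activity is $0$.

The algorithm maintains a vector $\theta_t=(p_{t,k}\,q_{t,k})_{k\in\mathcal K}$, where $p_t$ is a probability vector and $q_{t,k}\in\Delta(\mathcal P_t)$. The set $\Theta_t$ of such vectors is a polytope. The *response* to the price $\mu$ is
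$$Q_t(\mu):=\frac{\sum_kw_{t,k}(\mu)\,p_{t,k}\,q_{t,k}}{\sum_kw_{t,k}(\mu)\,p_{t,k}}\in\Delta(\mathcal P_t).$$
Let $\eta:=\sqrt{L/(|X||A|T)}$ and $u_t(x,a):=\max_{P'\in\mathcal P_t}q^{P',\pi_t}(x,a)$. The losses used to update $\theta_t$ are
$$\tilde\ell_t^\mu:=\frac{\mathbf 1-\tilde r_t+\tilde G_t\mu}{M},\qquad \widehat\ell_t^\mu(x,a):=\frac{\mathbb I_t(x,a)\,\tilde\ell_t^\mu(x,a)}{u_t(x,a)+\eta},$$
$$h_{t,k}(x,a,x'):=\mathbb E_{\mu\sim\nu_t}\Big[w_{t,k}(\mu)\Big(\widehat\ell_t^\mu(x,a)-\tfrac1L\,Q_t(\mu)^\top\widehat\ell_t^\mu\Big)\Big].\tag{1}$$

**Debt.** A vector $Z_t\in\mathbb R^m$ stores the unpredicted costs that have not yet been repaid. With $H:=L\sqrt T$, the repayment at episode $t$ is
$$\beta_{t,i}:=\operatorname{sign}(Z_{t,i})\,L\min\Big\{1,\frac{2^{|Z_{t,i}|/H}-1}{T}\Big\}.$$

**Market clearing.** The estimated excess cost at price $\mu$ is
$$y_t(\mu):=\widehat G_t^\top Q_t(\mu)-\alpha+\beta_t .$$
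Before playing, the algorithm simulates a price adjustment against $y_t$. It uses $J:=144mL^2T$ steps of size $\eta':=\Lambda/(24mL^2\sqrt T)$.

> **Algorithm 1** `MC-PS`
>
> **Require:** $\rho>0$, $\delta\in(0,1)$
>
> 1. Set $Z_1\gets0$. Let $p_1$ be uniform, and let each $q_{1,k}$ be uniform on each layer.
> 2. **for** $t\in[T]$ **do**
> 3. &emsp; Set $\mu^1\gets0$ and $\mu^{j+1}\gets\Pi_{\mathcal D}(\mu^j+\eta'y_t(\mu^j))$ for $j\in[J]$.
> 4. &emsp; Let $\nu_t$ be uniform on $\mu^1,\dots,\mu^J$, and set $\widehat q_t\gets\mathbb E_{\nu_t}Q_t(\mu)$.
> 5. &emsp; Play $\pi_t\gets\pi^{\widehat q_t}$ and observe the feedback.
> 6. &emsp; Set $\widehat\zeta_t\gets(\tilde G_t-\widehat G_t)^\top\mathbb I_t$ and $Z_{t+1}\gets Z_t+\widehat\zeta_t-\beta_t$.
> 7. &emsp; Compute $\widehat G_{t+1}$ and $\mathcal P_{t+1}$, and build $h_t$ as in (1).
> 8. &emsp; Set $\theta_{t+1}\gets\arg\min_{\theta\in\Theta_{t+1}}\eta\,h_t^\top\theta+\mathrm{KL}(\theta\|\theta_t)$.

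Here $\Pi_{\mathcal D}$ is the Euclidean projection and $\mathrm{KL}$ is the unnormalized relative entropy. Every $\Theta_t$ contains a strictly positive vector. Hence $\theta_t$ stays positive and $Q_t$ is well defined. There are $\mathcal O(m\log T)$ specialists, so an episode requires polynomially many operations and one convex program of polynomial size. As usual, we treat that program as solved exactly.

### 3.2 Theoretical guarantees of `MC-PS`

We begin with the violations. The proofs are in Appendices B and C. We have not optimized the powers of $m$ and $L$.

**Theorem 1.** *With probability at least $1-13\delta$, for every $n\le T$ and every reference satisfying Condition 1, Algorithm 1 attains*
$$U_n=\tilde{\mathcal O}\Big(m^{3/2}B+\frac{m^{5/2}L^2}{\rho}\sum_{t\le n}(c_t^G)^2\Big),\qquad V_n=\tilde{\mathcal O}\Big(m^{3/2}B+m^{3/2}L\sum_{t\le n}c_t^G\Big).$$

Intuitively, the market fails to clear only at large prices. At those prices, the specialist with activity $\chi$ competes with $q^\diamond$, whose margin absorbs every error smaller than $\rho/2$.

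Our main result is the regret bound.

**Theorem 2.** *On the same event, for every $n\le T$ and every reference satisfying Condition 1, Algorithm 1 attains*
$$R_n\le\tilde{\mathcal O}\Big(\frac{m^{3/2}L^2}{\rho}B+\frac{m^{7/2}L^3}{\rho}\sum_{t\le n}c_t\,\omega(c_t)\Big).\tag{2}$$
*Moreover, for arbitrary rewards,*
$$R_n\le\tilde{\mathcal O}\Big(\frac{m^{3/2}L}{\rho}\Big(B+L\sum_{t\le n}c_t^G\Big)\Big).\tag{3}$$

To see why (2) holds, suppose that the price is too high in some coordinate. Then one fixed policy, which spends less in that coordinate, has Lagrangian value above $\mathrm{OPT}^\circ$ at all such prices. The corresponding specialist forces the algorithm to match that value. On the other hand, a market-clearing response cannot exceed $\mathrm{OPT}^\circ$ by more than the errors. Thus, the price can stay far from $\lambda^\circ$ only while the errors are comparable to its gap.

## 4 The true price of non-stationarity: Exponents 2, 3/2 and 1

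We now evaluate (2) and show that the resulting rates are optimal. The proofs are in Appendix D.

### 4.1 Upper bounds

The price uncertainty is controlled by the second differences of the optimal value. Let $\mathbf e_i$ be the $i$-th unit vector, and define
$$D_i(h):=2\,\mathrm{OPT}^\circ-\mathrm{OPT}^\circ(\alpha+h\mathbf e_i)-\mathrm{OPT}^\circ(\alpha-h\mathbf e_i).$$

**Lemma 1.** *For $k\ge1$, it holds that $\omega(k\varepsilon)\le k\,\omega(\varepsilon)$. For $0<h\le\rho$, it holds that $\omega(\varepsilon)\le(2\varepsilon+\max_iD_i(h))/h$.*

For $0<\gamma\le\rho$, we call $\alpha$ *$\gamma$-regular* if $\mathrm{OPT}^\circ(\cdot)$ is affine on the cube of radius $\gamma$ around $\alpha$. On its domain, $\mathrm{OPT}^\circ(\cdot)$ is the minimum of finitely many affine functions, and its supergradients are the optimal prices. Hence a strictly feasible $\alpha$ is regular for some $\gamma$ exactly when its optimal price is unique. **For every CMDP, this holds outside a finite union of hyperplanes.**

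**Corollary 1 (Almost every threshold).** *If $\alpha$ is $\gamma$-regular, then, on the event of Theorem 1, for all $n\le T$,*
$$\max\{R_n,U_n\}=\tilde{\mathcal O}\Big(\frac{m^{3/2}L^2}{\rho}B+\frac{m^{7/2}L^3}{\rho\gamma}\sum_{t\le n}c_t^2\Big).$$

The algorithm does not know $\gamma$, and the optimal policy need not be unique. A smoothed analysis (Spielman and Teng, 2004) removes $\gamma$ altogether.

**Corollary 2 (Random thresholds).** *Fix any reference. Let the thresholds be independent, with densities at most $\phi$, where $\phi\ge1/\rho$. Suppose that Condition 1 holds almost surely. Let the adversary see $\alpha$, subject to $c_t\le\varepsilon_t$ for fixed numbers $\varepsilon_t\le1$. Then, with $\delta=1/T$,*
$$\mathbb E\max_{n\le T}\max\{R_n,U_n\}=\tilde{\mathcal O}\Big(\frac{m^{3/2}L^2}{\rho}B+\frac{m^4L^{7/2}\sqrt\phi}{\rho^{3/2}}\sum_{t\le T}\varepsilon_t^{3/2}\Big).$$

### 4.2 Lower bounds

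The next result holds even if the learner knows $P$ and the reference, and receives noiseless full feedback.

**Theorem 3.** *Fix a reference with entries in $(0,1)$ that satisfies Condition 1. There are constants $a,\varepsilon_0>0$, depending only on this CMDP, such that the following statements hold for every algorithm.*

*(i) Suppose that the optimal price is unique and nonzero, and let $0\le\varepsilon_1\le\dots\le\varepsilon_T\le\varepsilon_0$. Some sequence with $c_t\le\varepsilon_t$ forces*
$$\mathbb E\max\{R_T,U_T\}\ \ge\ a\max_{1\le n\le T/2}n\,\varepsilon_{T-n+1}^2\ \ge\ \frac{a}{3(1+\ln T)}\sum_t\varepsilon_t^2 .$$

*(ii) Under the same assumptions, some sequence with $c_t\le\varepsilon_t$ forces $\mathbb E\max\{R_T,V_T\}\ge a\sum_t\varepsilon_t$.*

*(iii) Suppose that $m=1$, the optimal price is not unique, and $T$ is even. For each $\varepsilon\le\varepsilon_0$, some sequence with $c_t\le\varepsilon$ forces $\max\{R_T,U_{T/2},U_T\}\ge a\varepsilon T$.*

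Part (i) shows that Corollary 1 is tight for every list of sufficiently small corruption magnitudes, provided that the adversary chooses their order. Part (ii) shows that the positive violation must remain linear. Parts (i) and (iii) give the dichotomy for one constraint, for guarantees that hold at all times $n$, as ours do.

**Theorem 4.** *For every $\varepsilon\in(0,1/32]$, there is a bandit reference with $m=1$ and $\mathcal O(\varepsilon^{-1/2})$ arms with the following property. If $\alpha$ is uniform on $[1/2,3/4]$, then Condition 1 holds with $\rho=1/4$. For every algorithm and every even $T$, an adversary who sees $\alpha$ and keeps $c_t\le\varepsilon$ forces $\mathbb E\max\{R_T,U_T\}=\Omega(\varepsilon^{3/2}T)$.*

Hence the exponent in Corollary 2 is optimal among bounds whose corruption term is independent of the numbers of states and actions.

# Appendix

- Appendix A defines the high-probability events.
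- Appendix B analyzes the three components of the algorithm.
- Appendix C proves Theorems 1 and 2.
- Appendix D proves the results of Section 4.
- Appendix E states the result on transitions that we borrow.

## A Events dictionary

Let $\mathbb E_t$ denote expectation given the past and the adversary's choice at episode $t$. Define
$$\zeta_t:=\mathbb E_t\widehat\zeta_t=(G_t-\widehat G_t)^\top q_t,\qquad \xi_t(x,a):=\|\widehat G_t(x,a)-G_t(x,a)\|_\infty,$$
$$\sigma_t:=\sum_{x,a}\max_{P'\in\mathcal P_t}|q^{P',\pi_t}(x,a)-q_t(x,a)| .$$
Since $\widehat q_t\in\Delta(\mathcal P_t)$, we have $0<\widehat q_t\le u_t$. Both $\|\widehat q_t-q_t\|_1$ and $\|u_t-q_t\|_1$, taken over state-action pairs, are at most $\sigma_t$.

**Event $\mathcal E_P$.** We have $P\in\mathcal P_t$ for all $t$, and $\sum_t\sigma_t=\tilde{\mathcal O}(B)$. By Lemma 7, this has probability at least $1-10\delta$.

**Event $\mathcal E_G$.** For all $t,x,a$,
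$$\Big\|\sum_{t'<t}\mathbb I_{t'}(x,a)\,(\tilde G_{t'}-G_{t'})(x,a)\Big\|_\infty=\mathcal O\big(\sqrt{N_t(x,a)\,\iota}\big).$$

**Event $\mathcal E_{\rm Az}$.** For all $n$, we have $|\sum_{t\le n}(Y_t-\mathbb E_tY_t)|=\mathcal O(L\sqrt{T\iota})$ for each of the following sequences $Y_t\in[-L,L]$:

- $\mathbb E_{\nu_t}[w_{t,k}(\mu)\,Q_t(\mu)^\top\widehat\ell_t^\mu]$, for $k\in\mathcal K$;
- $\mathbb I_t^\top[\xi_t-2\tau]^+$, for $\tau\in\{0,1/T,\dots,1\}$;
- $\widehat\zeta_{t,i}$ and $\psi(\pm Z_{t,i}/H+1-j)\,\widehat\zeta_{t,i}$, for $i\in[m]$ and integers $0\le j\le\lceil\log_2(T+1)\rceil$.

The first sequence is bounded by $L$ because $\widehat q_t\le u_t$. By the Azuma–Hoeffding inequality and union bounds, $\mathcal E_G$ and $\mathcal E_{\rm Az}$ each have probability at least $1-\delta$.

**Event $\mathcal E_{\rm IX}$.** For all $n,x,a,k$, and for both $Y_t=1$ and $Y_t=\mathbb E_{\nu_t}[w_{t,k}(\mu)\tilde\ell^\mu_t(x,a)]\in[0,1]$,
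$$\sum_{t\le n}\mathbb I\{P\in\mathcal P_t\}\Big(\frac{\mathbb I_t(x,a)Y_t}{u_t(x,a)+\eta}-\mathbb E_tY_t\Big)\le\mathcal O(\iota/\eta).$$
This follows from the argument of Neu (2015). With $v=\eta\,\mathbb I_tY_t/u_t$, we have $\eta\,\mathbb I_tY_t/(u_t+\eta)\le v/(1+v)\le\ln(1+v)$. When $q_t\le u_t$, we also have $\mathbb E_t[1+v]\le\exp(\eta\,\mathbb E_tY_t)$. So the exponential of $\eta$ times the sum is a supermartingale. Markov's inequality and a union bound give probability at least $1-\delta$.

The four events hold together with probability at least $1-13\delta$. None of them involves the reference.

## B Omitted proofs for the components of `MC-PS`

In Appendices B and C, we assume the four events and fix $n$ and the reference. Sums over $t$ run up to $n$. For functions $f_t$ on $\mathcal D$, we write
$$\langle f\rangle:=\sum_{t\le n}\mathbb E_{\mu\sim\nu_t}f_t(\mu).$$
Inside the brackets, we often omit $t$ and $\mu$. The true excess cost of the response is $z_t(\mu):=G_t^\top Q_t(\mu)-\alpha$.

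### B.1 Specialists

**Lemma 2.** *For every $k\in\mathcal K$ and $q\in\Delta(P)$,*
$$\big\langle w_k\,\big(\mathcal L_t(q,\mu)-\mathcal L_t(Q,\mu)\big)\big\rangle\le\tilde{\mathcal O}(MB).$$

*Proof.* Let $\ell_t^\mu:=\mathbb E_t\tilde\ell_t^\mu$, which has entries in $[0,1]$. All occupancy measures have mass $L$, so the left-hand side equals $M\langle w_k\,\ell^\top(Q-q)\rangle$.

Let $W_t(\mu):=\sum_kw_{t,k}(\mu)p_{t,k}\le1$, so that $\sum_kw_{t,k}(\mu)\theta_{t,k}=W_t(\mu)Q_t(\mu)$. Then (1) gives $h_t^\top\theta_t=0$. Next, apply Jensen's inequality and $w_{t,k}^2\le w_{t,k}$. Bounding a variance under the distribution $Q_t(\mu)/L$ by the second moment, we get
$$\theta_t^\top h_t^2\le\mathbb E_{\nu_t}\big[Q_t(\mu)^\top(\widehat\ell_t^\mu)^2\big]\le\sum_{x,a}\frac{\widehat q_t\,\mathbb I_t}{(u_t+\eta)^2}\le\sum_{x,a}\frac{\mathbb I_t}{u_t+\eta},$$
where squares are entrywise.

Let $\theta^*$ equal $q$ in block $k$ and zero elsewhere. It belongs to every $\Theta_t$. The point $\theta_{t+1}$ is the entropic projection of $\theta_te^{-\eta h_t}$, and $\eta h_t\ge-1$. Since $e^{-v}\le1-v+v^2$ for $v\ge-1$,
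$$\mathrm{KL}(\theta^*\|\theta_{t+1})\le\mathrm{KL}(\theta^*\|\theta_t)+\eta\,h_t^\top\theta^*+\eta^2\,\theta_t^\top h_t^2 .$$
Summing over $t$ and using $\mathcal E_{\rm IX}$ with $Y_t=1$, we obtain
$$\langle w_k\,\widehat\ell^{\,\top}(Q-q)\rangle=-\sum_th_t^\top\theta^*\le\frac{L\ln(|\mathcal K||X|^2|A|)}{\eta}+\eta|X||A|\big(T+\mathcal O(\iota/\eta)\big)=\tilde{\mathcal O}(B).$$

It remains to replace $\widehat\ell$ by $\ell$. By $\mathcal E_{\rm IX}$, $\langle w_k(\widehat\ell-\ell)^\top q\rangle\le\mathcal O(L\iota/\eta)$. By $\mathcal E_{\rm Az}$,
$$\langle w_k(\ell-\widehat\ell)^\top Q\rangle\le\sum_t\sum_{x,a}\widehat q_t\,\frac{u_t+\eta-q_t}{u_t+\eta}+\tilde{\mathcal O}(B)\le\sum_t\sigma_t+\eta|X||A|T+\tilde{\mathcal O}(B).$$
Each of the three bounds is $\tilde{\mathcal O}(B)$, and adding them proves the lemma. ∎

### B.2 Market clearing

**Lemma 3.** *For all $t$, $\lambda\in\mathcal D$ and $s\in\mathcal S$, with expectations over $\mu\sim\nu_t$:*

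*(a)* $\mathbb E[(\lambda-\mu)^\top y_t(\mu)]\le\Lambda/\sqrt T$;

*(b)* $\mathbb E[\psi_{t,s}(\mu)(\bar\mu_t-\mu)^\top y_t(\mu)]\le\Lambda/\sqrt T$;

*(c)* $\Lambda\max_i[\mathbb E\,y_t(\mu)]_i^+\le\mathbb E[\chi(\mu)\,\mu^\top y_t(\mu)]+\Lambda/\sqrt T$.

*Proof.* Consider the vector fields
$$\mu-\lambda,\qquad \psi_{t,s}(\mu)(\mu-\bar\mu_t),\qquad \chi(\mu)\mu-\lambda .$$
Each is the gradient of a convex function $\Psi$, is $3$-Lipschitz, and has norm at most $2\Lambda$ on $\mathcal D$. The diameter of $\mathcal D$ is at most $\sqrt2\Lambda$, so $\Psi$ varies by at most $3\Lambda^2$ on $\mathcal D$.

Each field also satisfies $\nabla\Psi(\mu)^\top v\ge0$ for every $v$ in the normal cone of $\mathcal D$ at $\mu$. This is immediate for a nonnegative multiple of $\mu-\lambda'$ with $\lambda'\in\mathcal D$. That covers the first two fields, and the third when $\|\mu\|_2=\Lambda$. If $\|\mu\|_2<\Lambda$, then $v\le0$ and $\mu^\top v=0$, so the third field gives $-\lambda^\top v\ge0$.

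Let $y^j:=y_t(\mu^j)$, whose norm is at most $Y:=2\sqrt mL$. The step $\mu^{j+1}-\mu^j$ equals $\eta'y^j$ minus a normal vector at $\mu^{j+1}$, and it has length at most $\eta'Y$. By convexity,
$$\Psi(\mu^{j+1})-\Psi(\mu^j)\le\eta'\nabla\Psi(\mu^{j+1})^\top y^j\le\eta'\nabla\Psi(\mu^j)^\top y^j+3\eta'^2Y^2 .$$
Summing over $j$ gives
$$-\mathbb E[\nabla\Psi(\mu)^\top y_t(\mu)]\le\frac{3\Lambda^2}{J\eta'}+3\eta'Y^2=\frac{\Lambda}{\sqrt T}.$$
The first two fields give (a) and (b). The third gives (c), by taking $\lambda\in\{0,\Lambda\mathbf e_1,\dots,\Lambda\mathbf e_m\}$. ∎

### B.3 Estimation errors and debt

We need to know that small corruptions do not combine into large errors. The next definition makes this precise.

**Definition 2.** Nonnegative functions $f_t$ are *$(b,\kappa)$-dominated* by a profile $c$ if
$$\langle[f-\kappa\tau]^+\rangle\le b+\kappa\sum_t[c_t-\tau]^+\qquad\text{for all }\tau\ge0 .$$

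Equivalently, $\langle[f-\tau]^+\rangle\le b+\sum_t[\kappa c_t-\tau]^+$ for all $\tau\ge0$. The property persists when $b$, $\kappa$ or $c$ increases. The parameters add under sums and scale under multiplication by a constant.

Let $\bar c^G:=\frac1n\sum_tc_t^G$, and define the error
$$e_t(\mu):=\|y_t(\mu)-z_t(\mu)\|_\infty+L(c_t^G+\bar c^G)\le4L .$$

**Lemma 4.** *It holds that $\|\langle y-z\rangle\|_\infty=\tilde{\mathcal O}(B)$. Moreover, $e$ is $(\tilde{\mathcal O}(mB),\tilde{\mathcal O}(mL))$-dominated by $c^G$.*

*Proof.* **The errors cancel.** A coordinate of $Z_t$ changes by at most $2L$ per episode. When $|Z_{t,i}|\ge H\log_2(T+1)$, we have $|\beta_{t,i}|=L\ge|\widehat\zeta_{t,i}|$, so $|Z_{t,i}|$ cannot grow. Hence $\|Z_t\|_\infty=\tilde{\mathcal O}(L\sqrt T)$. The first claim follows from
$$\langle y-z\rangle=\sum_t(\widehat G_t-G_t)^\top(\widehat q_t-q_t)+\sum_t(\widehat\zeta_t-\zeta_t)-Z_{n+1}.$$

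**Cost estimates.** Let $\Phi(\tau):=\sum_t[c_t^G-\tau]^+$. By $\mathcal E_G$, at every pair with $N_t\ge1$,
$$[\xi_t-2\tau]^+\le[c_t^G-\tau]^++\frac1{N_t}\sum_{t'<t}\mathbb I_{t'}\,[c^G_{t'}-\tau]^++\mathcal O\big(\sqrt{\iota/N_t}\big).$$
Sum this over all visits. The three terms contribute at most $L\Phi(\tau)$, $L(1+\ln T)\Phi(\tau)$ and $\mathcal O(\sqrt{L|X||A|T\iota})$. First visits add at most $|X||A|$. By $\mathcal E_{\rm Az}$ and $\mathcal E_P$,
$$\sum_t(q_t+\widehat q_t)^\top[\xi_t-2\tau]^+\le\tilde{\mathcal O}(B)+\tilde{\mathcal O}(L)\,\Phi(\tau).\tag{4}$$
This holds for every $\tau\ge0$. Indeed, rounding $\tau\le1$ down to the grid increases $\Phi$ by at most $1$, and the case $\tau>1$ is trivial.

**Repayments.** We claim that, for every $i$ and $\tau\ge0$,
$$\sum_t[|\beta_{t,i}|-4\tau]^+\le\sum_t[|\zeta_{t,i}|-\tau]^++\tilde{\mathcal O}(L\sqrt T).\tag{5}$$
We may assume $\tau<L$, and we drop the index $i$. Let $j\ge0$ be the least integer with $L(2^j-1)/T\ge\tau$. Set $v_t:=\psi(Z_t/H+1-j)$. If $v_t>0$, then $\beta_t\ge\tau$. If $v_t<1$, then $\beta_t\le L(2^{j+1}-1)/T\le4\tau+3L/T$. Therefore,
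$$[\beta_t-4\tau]^+\le v_t(\beta_t-\tau)+3L/T .$$
The function $\Psi(z):=\int_0^z\psi(z'/H+1-j)\,dz'$ is nonnegative, and its derivative is $(1/H)$-Lipschitz. Thus
$$0\le\Psi(Z_{n+1})\le\sum_tv_t(\widehat\zeta_t-\beta_t)+2L^2T/H .$$
By $\mathcal E_{\rm Az}$, it follows that $\sum_tv_t(\beta_t-\tau)\le\sum_t[\zeta_t-\tau]^++\tilde{\mathcal O}(L\sqrt T)$. Adding the symmetric bound for $-\beta_t$ proves (5).

**Conclusion.** For every occupancy measure $q$,
$$\|(\widehat G_t-G_t)^\top q\|_\infty\le2L\tau+q^\top[\xi_t-2\tau]^+ .$$
With $q=Q_t(\mu)$, (4) shows that $\|(\widehat G_t-G_t)^\top Q_t(\mu)\|_\infty$ is $(\tilde{\mathcal O}(B),\tilde{\mathcal O}(L))$-dominated. Now take $q=q_t$, apply (5) at level $2L\tau$, and sum over $i$. Together with (4), this shows that $\|\beta_t\|_\infty$ is $(\tilde{\mathcal O}(mB),\tilde{\mathcal O}(mL))$-dominated. Finally, $c^G_t$ is $(0,1)$-dominated, and so is $\bar c^G$ by Jensen's inequality. Adding the parts proves the second claim. ∎

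## C Omitted proofs of the main guarantees

### C.1 Violations

*Proof of Theorem 1.* Apply Lemma 2 to the activity $\chi$ and the comparator $q^\diamond$:
$$\langle\chi\,\mu^\top z\rangle\le\tilde{\mathcal O}(MB)+\big\langle\chi\,\big(L+\|\mu\|_1(Lc_t^G-\rho)\big)\big\rangle .$$
Whenever $\chi(\mu)>0$, we have $\|\mu\|_1\ge\Lambda/2$, that is, $L\le\rho\|\mu\|_1/2$. Since also $\|\mu\|_1\le M$,
$$\langle\chi\,\mu^\top y\rangle\le\tilde{\mathcal O}(MB)+M\langle[e-\rho/2]^+\rangle .$$
We now use Lemma 3(c), Lemma 4 and $M\le2\sqrt m\Lambda$. For some $\kappa=\tilde{\mathcal O}(mL)$, they give
$$S:=\sum_t\max_i[\mathbb E_{\nu_t}y_t]_i^+\le\tilde{\mathcal O}(m^{3/2}B)+2\sqrt m\sum_t[\kappa c_t^G-\rho/2]^+ .$$
Moreover, $G_t^\top q_t-\alpha=\mathbb E_{\nu_t}z_t+G_t^\top(q_t-\widehat q_t)$. Hence
$$U_n\le S+\|\langle y-z\rangle\|_\infty+\sum_t\sigma_t,\qquad V_n\le S+\langle e\rangle+\sum_t\sigma_t .$$
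Both bounds follow from Lemma 4 and the inequality $[v-\rho/2]^+\le\min\{v,\,v^2/(2\rho)\}$ for $v\ge0$. ∎

### C.2 Stability of the prices

The next lemma is the core of the analysis. It bounds the error accumulated while the price is far from $\lambda^\circ$.

**Lemma 5.** *There is $\kappa=\tilde{\mathcal O}(MmL)$, with $\kappa\ge1$, such that for every $s\in\mathcal S$,*
$$\big\langle\mathbb I\{\|\mu-\lambda^\circ\|_2\ge3s\}\,e\big\rangle\le\tilde{\mathcal O}(mLB)+\frac{2\kappa}{M}\sum_tc_t\,\mathbb I\{s\le3\sqrt m\,\omega(2\kappa c_t)\}.$$

*Proof.* **Step 1: unknown transitions.** Define
$$\mathrm{tv}_t(x,a):=\max_{P'\in\mathcal P_t}\sum_{x'}[P'(x'|x,a)-P(x'|x,a)]^+\le1 .$$
Fix a state $x'$ outside the first and last layers. Modify $P$ only in the layer preceding $x'$, choosing for each pair the row in $\mathcal P_t$ that maximizes the probability of $x'$. The result lies in $\mathcal P_t$, which is a product over pairs. It increases the probability of reaching $x'$ by $\sum_{x,a}q_t(x,a)\max_{P'}[(P'-P)(x'|x,a)]^+$. Summing over $x'$ gives $q_t^\top\mathrm{tv}_t\le\sigma_t$. Consequently,
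$$\langle Q^\top\mathrm{tv}\rangle=\sum_t\widehat q_t^\top\mathrm{tv}_t\le2\sum_t\sigma_t=\tilde{\mathcal O}(B).$$

Let $Q\in\Delta(\mathcal P_t)$ and $\lambda\in\mathcal D$. Let $\mathrm{val}$ be the value function of $\pi^Q$ under $P$ for the payoff $r^\circ-G^\circ\lambda$. It varies by at most $ML$ within a layer. Telescoping over the layers gives
$$\mathcal L(Q,\lambda)-\mathcal L(q^{P,\pi^Q},\lambda)=\sum_{x,a,x'}Q(x,a)\,(P^Q-P)(x'|x,a)\,\mathrm{val}(x')\le ML\,Q^\top\mathrm{tv}_t .$$
Therefore $\mathcal L(Q,\lambda)\le\mathrm{OPT}^\circ+\mathrm{gap}(\lambda)+ML\,Q^\top\mathrm{tv}_t$.

**Step 2: a pointwise inequality.** Define
$$f_t(\mu):=2M\big(e_t(\mu)+Lc_t\big)+ML\,Q_t(\mu)^\top\mathrm{tv}_t .$$
By Lemma 4 and Step 1, $f$ is $(b_0,\kappa_0)$-dominated by $c$, with $b_0=\tilde{\mathcal O}(MmLB)$ and $\kappa_0=\tilde{\mathcal O}(MmL)$.

For $\lambda,\mu\in\mathcal D$, we have $|\mathcal L_t-\mathcal L|\le MLc_t$ at both prices, $\|\lambda-\mu\|_1\le2M$, and
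$$\mathcal L_t(Q_t(\mu),\mu)=\mathcal L_t(Q_t(\mu),\lambda)+(\lambda-\mu)^\top z_t(\mu).$$
Combining these facts with Step 1, we get, for every $q\in\Delta(P)$,
$$\mathcal L(q,\mu)-\mathrm{OPT}^\circ-\mathrm{gap}(\lambda)\le\big[\mathcal L_t(q,\mu)-\mathcal L_t(Q_t(\mu),\mu)\big]+(\lambda-\mu)^\top y_t(\mu)+f_t(\mu).\tag{6}$$

**Step 3: the average price.** Fix $2\le t\le n$. In (6), take $\lambda=\lambda^\circ$, and let $q$ maximize $\mathcal L(\cdot,\bar\mu_t)$. Take expectations and sum over the first $t-1$ episodes. Lemma 2 with activity $1$, applied to this prefix, and Lemma 3(a) give
$$(t-1)\,\mathrm{gap}(\bar\mu_t)\le\tilde{\mathcal O}(MB)+\sum_{t'<t}\mathbb E_{\nu_{t'}}f_{t'} .$$
So, for every $\tau\ge0$,
$$[\mathrm{gap}(\bar\mu_t)-\kappa_0\tau]^+\le\frac{\tilde{\mathcal O}(MB)+b_0+\kappa_0\sum_{t'\le n}[c_{t'}-\tau]^+}{t-1}.$$
Summing over $t$ loses a factor $1+\ln T$, and $\mathrm{gap}(\bar\mu_1)\le L$. Hence
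$$F_t(\mu):=f_t(\mu)+2\,\mathrm{gap}(\bar\mu_t)$$
is $(b,\kappa)$-dominated by $c$, with $b=\tilde{\mathcal O}(MmLB)$ and $1\le\kappa=\tilde{\mathcal O}(MmL)$.

**Step 4: comparators for unusual prices.** Let $s':=s/(3\sqrt m)$ and
$$\Gamma:=\min\{\mathrm{gap}(\mu):\mu\ge0,\ \|\mu-\lambda^\circ\|_\infty=s'\}.$$
By definition, $s'\le\omega(\Gamma)$. Since $\mathrm{gap}$ is convex, nonnegative and zero at $\lambda^\circ$,
$$\mathrm{gap}(\mu)\ge\Gamma\,\big(\|\mu-\lambda^\circ\|_\infty/s'-1\big)\qquad\text{for all }\mu\ge0.\tag{7}$$
Fix $i$ and $\varsigma$. By (7), for each $\mu\in\mathcal D$ there is $q\in\Delta(P)$ with
$$\mathcal L(q,\mu)-\mathrm{OPT}^\circ\ge\Gamma\,\big(\varsigma(\mu_i-\lambda_i^\circ)/s'-1\big).$$
Both sides are affine in $q$ and in $\mu$ separately. By the minimax theorem, a single $q_{i,\varsigma}\in\Delta(P)$ satisfies this inequality for all $\mu\in\mathcal D$.

When the specialist $(s,i,\varsigma)$ is active, $\varsigma(\mu_i-\bar\mu_{t,i})\ge s/\sqrt m=3s'$. Using (7) at $\bar\mu_t$, we then have
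$$\mathcal L(q_{i,\varsigma},\mu)-\mathrm{OPT}^\circ\ge\Gamma\,\big(2-\|\bar\mu_t-\lambda^\circ\|_\infty/s'\big)\ge\Gamma-\mathrm{gap}(\bar\mu_t).$$
At such prices, (6) with $\lambda=\bar\mu_t$ gives
$$\Gamma\le\big[\mathcal L_t(q_{i,\varsigma},\mu)-\mathcal L_t(Q_t(\mu),\mu)\big]+(\bar\mu_t-\mu)^\top y_t(\mu)+F_t(\mu).$$
Multiply by the activity and sum over the $2m$ specialists of scale $s$, whose activities add up to $\psi_{t,s}$. Lemmas 2 and 3(b) yield
$$\Gamma\langle\psi_{t,s}\rangle\le\tilde{\mathcal O}(mMB)+\langle\psi_{t,s}F\rangle.\tag{8}$$

**Step 5: absorbing the small errors.** Let $E:=\langle[F-\Gamma/2]^+\rangle$. Then $\langle\psi_{t,s}F\rangle\le\frac\Gamma2\langle\psi_{t,s}\rangle+E$. Substituting (8) and rearranging,
$$\langle\psi_{t,s}F\rangle\le\tilde{\mathcal O}(mMB)+2E .$$
Suppose that $\|\mu-\lambda^\circ\|_2\ge3s$. If $\|\mu-\bar\mu_t\|_2\ge2s$, then $\psi_{t,s}(\mu)=1$. Otherwise $\|\bar\mu_t-\lambda^\circ\|_\infty\ge3s'$. In that case (7) gives $F_t\ge\Gamma$, and so $F_t\le2[F_t-\Gamma/2]^+$. Therefore,
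$$\big\langle\mathbb I\{\|\mu-\lambda^\circ\|_2\ge3s\}F\big\rangle\le\tilde{\mathcal O}(mMB)+4E\le\tilde{\mathcal O}(MmLB)+4\sum_t[\kappa c_t-\Gamma/2]^+ .$$
A term of the last sum is nonzero only if $\Gamma<2\kappa c_t$, which implies $s'\le\omega(2\kappa c_t)$. Since $e\le F/(2M)$, the lemma follows. ∎

### C.3 Regret

*Proof of Theorem 2.* If the hindsight program is infeasible, there is nothing to prove. Otherwise, let $q^*$ solve it. Lemma 2 with activity $1$ gives
$$R_n\le\sum_t\sigma_t+\langle r_t^\top(q^*-Q)\rangle\le\tilde{\mathcal O}(MB)+\big\langle\mu^\top(G_t^\top q^*-\alpha-z)\big\rangle .$$
We have $\bar G_n^\top q^*\le\alpha$. Lemma 3(a) with $\lambda=0$ gives $-\langle\mu^\top y\rangle\le\Lambda\sqrt T$. Hence
$$R_n\le\tilde{\mathcal O}(MB)+\langle\mu^\top v\rangle,\qquad v_t(\mu):=(G_t-\bar G_n)^\top q^*+y_t(\mu)-z_t(\mu).$$
The first part of $v_t$ sums to zero, so Lemma 4 gives $\|\langle v\rangle\|_\infty=\tilde{\mathcal O}(B)$. Also, $\|v_t(\mu)\|_\infty\le e_t(\mu)$. Subtracting the constant price $\lambda^\circ$, we obtain
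$$R_n\le\tilde{\mathcal O}(MB)+\big\langle\|\mu-\lambda^\circ\|_1\,e\big\rangle.\tag{9}$$
Recall that $M=\mathcal O(\sqrt mL/\rho)$. Bound (3) follows from $\|\mu-\lambda^\circ\|_1\le2M$ and Lemma 4 at $\tau=0$.

For (2), we use the dyadic bound
$$\|\mu-\lambda^\circ\|_1\le\sqrt m\,\Big(\frac{3\Lambda}{T}+\sum_{s\in\mathcal S}6s\,\mathbb I\{\|\mu-\lambda^\circ\|_2\ge3s\}\Big).$$
The scales sum to at most $\Lambda$, and those not exceeding a number $x$ sum to at most $2x$. Applying Lemma 5 in (9) gives
$$R_n\le\tilde{\mathcal O}(MmLB)+\frac{72\,m\kappa}{M}\sum_tc_t\,\omega(2\kappa c_t).$$
By Lemma 1, $\omega(2\kappa c_t)\le2\kappa\,\omega(c_t)$. Since $m\kappa^2/M=\tilde{\mathcal O}(m^{7/2}L^3/\rho)$, this proves (2). ∎

## D Omitted proofs on the price of non-stationarity

### D.1 Upper bounds

*Proof of Lemma 1.* By convexity, the map $\mu\mapsto\lambda^\circ+(\mu-\lambda^\circ)/k$ sends prices of gap at most $k\varepsilon$ to prices of gap at most $\varepsilon$. It divides distances by $k$, which proves the first claim.

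Let $\mu,\mu'$ have gap at most $\varepsilon$. Evaluate the Lagrangian at optimal solutions for the thresholds $\alpha\mp h\mathbf e_i$, which are feasible because $h\le\rho$:
$$\mathrm{OPT}^\circ+\varepsilon\ge\mathrm{OPT}^\circ(\alpha-h\mathbf e_i)+h\mu_i,\qquad \mathrm{OPT}^\circ+\varepsilon\ge\mathrm{OPT}^\circ(\alpha+h\mathbf e_i)-h\mu_i' .$$
Adding these gives $h(\mu_i-\mu_i')\le2\varepsilon+D_i(h)$. ∎

*Proof of Corollary 1.* Here $D_i(\gamma)=0$, so $\omega(\varepsilon)\le2\varepsilon/\gamma$. Apply Theorems 1 and 2. ∎

*Proof of Corollary 2.* Fix $i$ and condition on the other thresholds. Let $o(v)$ be the optimal value when $\alpha_i=v$, and let $v_0$ be the least $v$ for which Condition 1 holds. On $[v_0-\rho,\infty)$, the function $o$ is concave, nondecreasing and eventually constant, with values in $[0,L]$. Its slope on $[v_0-\rho/2,\infty)$ is therefore at most $2L/\rho$. For $h\le\rho/2$,
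$$\int_{v_0}^\infty\big(2o(v)-o(v+h)-o(v-h)\big)\,dv=\int_{v_0}^{v_0+h}\big(o(v)-o(v-h)\big)\,dv\le\frac{2Lh^2}{\rho}.$$
The integrand on the left is nonnegative, so $\mathbb E D_i(h)\le2L\phi h^2/\rho$. Take $h=\frac12\sqrt{\varepsilon\rho/(mL\phi)}$, which is at most $\rho/2$ for $0<\varepsilon\le1$. Lemma 1 gives
$$\mathbb E\,\omega(\varepsilon)\le\frac{2\varepsilon}{h}+\frac{2mL\phi h}{\rho}=5\sqrt{mL\phi\,\varepsilon/\rho}.$$
Apply Theorems 1 and 2 for each $\alpha$, and use $c_t\,\omega(c_t)\le\varepsilon_t\,\omega(\varepsilon_t)$. The failure event contributes $\mathcal O(L)$ to the expectation. ∎

### D.2 Lower bounds

As in Mannor et al. (2009), we use a common prefix followed by one of two continuations. Here the continuations move the price in opposite directions.

**Lemma 6.** *Let the first $T-n$ episodes equal the reference. Let the last $n$ equal $(r^\varsigma,G^\varsigma)$, for a uniformly random sign $\varsigma$. Let $\lambda^\pm\ge0$ have average $\lambda^\circ$. Suppose that the Lagrangian of $(r^\pm,G^\pm)$ at price $\lambda^\pm$ is at most $d^\pm$ on $\Delta(P)$. Then*
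$$\mathbb E\big[R_T+\|\lambda^\varsigma\|_1U_T\big]\ge T\,\mathbb E\,\mathrm{OPT}_{\bar r_T,\bar G_T,\alpha}-(T-n)\,\mathrm{OPT}^\circ-n\,\mathbb E\,d^\varsigma .$$

*Proof.* We have $\sum_tr_t^\top q_t-\|\lambda^\varsigma\|_1U_T\le\sum_t\mathcal L_t(q_t,\lambda^\varsigma)$. For $t\le T-n$, the occupancy measure $q_t$ is independent of $\varsigma$. The corresponding term therefore has expectation $\mathbb E\,\mathcal L(q_t,\lambda^\circ)\le\mathrm{OPT}^\circ$. Each later term is at most $d^\varsigma$. ∎

*Proof of Theorem 3.* Adding a scalar to a matrix means adding it to every entry. Choose $\varepsilon_0\le1$ so that all perturbed entries below stay in $[0,1]$. In (i) and (ii), $\alpha$ is $\gamma$-regular for some $\gamma$, and we also require $L\varepsilon_0\le\gamma$. Put $K:=L\|\lambda^\circ\|_1>0$. Adding $v\in[-\varepsilon_0,\varepsilon_0]$ to the costs then changes the optimal value to $\mathrm{OPT}^\circ-vK$.

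(i) Fix $n\le T/2$ and $\varepsilon:=\varepsilon_{T-n+1}$. In Lemma 6, take
$$r^\pm=(1\pm\varepsilon)r^\circ,\qquad G^\pm=G^\circ\pm\varepsilon,\qquad \lambda^\pm=(1\pm\varepsilon)\lambda^\circ .$$
We can take $d^\pm=(1\pm\varepsilon)(\mathrm{OPT}^\circ\mp\varepsilon K)$, which has mean $\mathrm{OPT}^\circ-\varepsilon^2K$. The average instance has the same form, with $\varepsilon n/T$ in place of $\varepsilon$. Its optimal value has mean $\mathrm{OPT}^\circ-(\varepsilon n/T)^2K$. Thus
$$(1+2\|\lambda^\circ\|_1)\,\mathbb E\max\{R_T,U_T\}\ge K\varepsilon^2\,(n-n^2/T)\ge Kn\varepsilon^2/2 .$$
One of the two sequences attains this bound. The second inequality in (i) follows from
$$\sum_t\varepsilon_t^2\le3\sum_{n\le T/2}\varepsilon_{T-n+1}^2\le3(1+\ln T)\max_{n\le T/2}n\,\varepsilon^2_{T-n+1}.$$

(ii) Let $r_t=r^\circ$ and $G_t=G^\circ+\varsigma_t\varepsilon_t$, with independent uniform signs. The hindsight optimum has mean $\mathrm{OPT}^\circ$. Put $z_t^\circ:=G^{\circ\top}q_t-\alpha$. Since $r^{\circ\top}q_t\le\mathrm{OPT}^\circ+\lambda^{\circ\top}z_t^\circ$, we have $\mathbb ER_T\ge-\mathbb E\sum_t\lambda^{\circ\top}z_t^\circ$. The sign $\varsigma_t$ is independent of $q_t$, so $2\,\mathbb EV_T\ge\mathbb E\sum_t(z^\circ_{t,i}+L\varepsilon_t)$ for every $i$. Weighting by $\lambda_i^\circ$ and adding,
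$$\mathbb E\big[R_T+2\|\lambda^\circ\|_1V_T\big]\ge K\sum_t\varepsilon_t .$$

(iii) Let $\lambda^-<\lambda^+$ be optimal prices. Keep the rewards equal to $r^\circ$. Use costs $G^\circ+\varepsilon$ in the first half and $G^\circ-\varepsilon$ in the second, so that the hindsight optimum is $\mathrm{OPT}^\circ$. In the first half, $\mathcal L_t(q_t,\lambda^+)\le\mathrm{OPT}^\circ-\lambda^+L\varepsilon$. In the second, $\mathcal L_t(q_t,\lambda^-)\le\mathrm{OPT}^\circ+\lambda^-L\varepsilon$. Summing gives
$$R_T+(\lambda^+-\lambda^-)\,U_{T/2}+\lambda^-U_T\ge(\lambda^+-\lambda^-)\,L\varepsilon T/2 .\qquad∎$$

*Proof of Theorem 4.* By decreasing $\varepsilon$ by at most a constant factor, we may assume that $\varepsilon=h^2/2$ with $1/(4h)$ a positive integer. The arms are indexed by their costs $g\in\{\frac14,\frac14+h,\dots,\frac34\}$, and arm $g$ has reward $g-g^2/2$. The arm $g=\frac14$ gives Condition 1 with $\rho=1/4$.

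With probability $1/2$, the threshold lies between consecutive arms $g'$ and $g'+h$, at distance at least $h/4$ from both. Fix such an $\alpha$. The optimal price is the slope $\lambda^\circ=1-g'-h/2\in[\frac14,\frac12]$, and
$$\mathcal L(g,\lambda^\circ)=\mathrm{OPT}^\circ-\tfrac12(g-g')(g-g'-h).$$
For arms other than $g'$ and $g'+h$, this is at most $\mathrm{OPT}^\circ-\frac h2|g-\alpha|$.

In the two continuations, add $\pm\varepsilon$ to all costs. Also add $\pm\frac h2(g-\alpha)$ to the rewards of the arms $g'$ and $g'+h$. Then $c_t\le\varepsilon$. With $\lambda^\pm=\lambda^\circ\pm h/2\in[0,1]$, we can take $d^\pm=\mathrm{OPT}^\circ\mp\varepsilon\lambda^\pm$, which has mean $\mathrm{OPT}^\circ-\varepsilon h/2$.

Let $n=T/2$. Since $\varepsilon/2\le h/4$, some mixture of these two arms has reference cost $\alpha\mp\varepsilon/2$. It is feasible for the average instance, where it earns $\mathrm{OPT}^\circ\mp\lambda^\circ\varepsilon/2-\varepsilon h/8$. Lemma 6 gives
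$$2\,\mathbb E\max\{R_T,U_T\}\ge-\frac{T\varepsilon h}{8}+\frac{T\varepsilon h}{4}=\frac{\sqrt2}{8}\,\varepsilon^{3/2}T .$$
For the remaining thresholds, $\max\{R_T,U_T\}\ge0$. Averaging over $\alpha$ completes the proof. ∎

## E Auxiliary lemmas from existing works

The confidence sets of Jin et al. (2020) are defined as follows. Initially, $\mathcal P_1$ contains all layered transition functions. The set is recomputed whenever some pair is visited for the first time, or its visit count has doubled since the last update. Let $N$ denote the current counts, $\bar P$ the empirical transition function, and $\iota':=\ln(T|X||A|/\delta)$. The new set contains every $P'$ that satisfies, for all triples,
$$|P'(x'|x,a)-\bar P(x'|x,a)|\le2\sqrt{\frac{\bar P(x'|x,a)\,\iota'}{\max\{1,N(x,a)-1\}}}+\frac{14\,\iota'}{3\max\{1,N(x,a)-1\}} .$$
Apart from normalization, $\Delta(\mathcal P_t)$ is described by polynomially many homogeneous linear constraints. The bounds $u_t$ are computable in polynomial time.

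**Lemma 7 (Jin et al., 2020, Lemmas 2 and 4).** *With probability at least $1-4\delta$, $P\in\mathcal P_t$ for all $t$. With probability at least $1-6\delta$, for every choice of $P_t^x\in\mathcal P_t$,*
$$\sum_{t\le T}\sum_{x,a}\big|q^{P_t^x,\pi_t}(x,a)-q_t(x,a)\big|=\tilde{\mathcal O}(B).$$

Their proof applies to any adaptively chosen policies. We keep in $B$ a lower-order term that their statement omits. Since $q^{P',\pi_t}(x,a)=q^{P',\pi_t}(x)\,\pi_t(a|x)$, the maximizer in the definition of $\sigma_t$ can be chosen independently of $a$. Hence Lemma 7 bounds $\sum_t\sigma_t$.
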